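# A LIPSCHITZ LYAPUNOV FUNCTION FOR CONVEX DESCENT IN EUCLIDEAN SPACES, WITH APPLICATIONS TO INEXACT, STOCHASTIC AND INERTIAL VISCOSITY ALGORITHMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $F$ be a quasiconvex function on $\mathbb R^d$ that attains its minimum. A step from $x$ to $y$ is a $c$-descent step if the distance from $x$ to $\{F\le F(y)\}$ is at least $c\|x-y\|$. We bound the length of an arbitrary finite sequence by its initial distance to the minimizers plus the length of those steps that are not $c$-descent steps, up to a factor depending only on $d$ and $c$. The exceptional steps may increase $F$ by any amount. It follows that one Lipschitz function decreases along all $c$-descent steps, and that every finite convex function with a minimizer satisfies a Kurdyka–Łojasiewicz-type inequality up to an arbitrarily small angle. We give three applications to solvable convex problems in $\mathbb R^d$. Descent methods with both relative and summable additive errors converge with finite length. For smooth objectives, a standard variance bound and nonincreasing nonsummable step sizes, $\sum\lambda_n^{3/2}<\infty$ is the exact condition for almost sure convergence of all gradient-related stochastic methods. Finally, for Lipschitz gradients on compact convex sets, two extragradient viscosity algorithms converge, in an explicit parameter range, with constant inertia acting through an arbitrary nonexpansive mapping.

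**Keywords.** Descent method; Lyapunov function; Kurdyka–Łojasiewicz inequality; Inertial method; Viscosity method.

## 1. Introduction

Let $C$ be a nonempty closed convex subset of a Hilbert space $E$ and let $\mathscr A:E\to E$ be monotone and Lipschitz continuous. The variational inequality problem asks for $x^*\in C$ with

$$\langle \mathscr Ax^*,y-x^*\rangle\ge0,\qquad\forall\,y\in C.\tag{1.1}$$

When $\mathscr A$ is the gradient of a convex function, this is the problem of minimizing that function over $C$.

Abbas and Iqbal [1] combined the subgradient extragradient method [8] and Tseng's method [19] with a viscosity step and a nonlinear inertial term. If their fixed point mapping is the identity, both schemes take the form

$$\begin{cases}w_n=x_n+\gamma_n(Sx_n-Sx_{n-1}),\\ z_n=\text{an extragradient step from }w_n,\\ x_{n+1}=\alpha_nfz_n+(1-\alpha_n)z_n,\end{cases}\tag{1.2}$$

where $f$ is a contraction and $S$ is any nonexpansive mapping. Their theorems assume $\gamma_n\|x_n-x_{n-1}\|/\alpha_n\to0$, which makes the inertia negligible, while their experiments use constant $\gamma_n$.

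With constant inertia, (1.2) is perturbed in two ways, even for convex minimization. The inertial term is a *relative* error in an uncontrolled direction, so the distance to a solution need not decrease. The viscosity term is an *additive* error, so the energy need not decrease either. This raises a general question: is convex descent stable under both kinds of error at once?

Three established tools bear on this question. Quasi-Fejér monotonicity handles summable additive errors, but it needs an essentially fixed metric; see Combettes and Vũ [9].

The method of Attouch, Bolte and Svaiter [2] handles relative errors, and Frankel, Garrigos and Peypouquet [13] added errors to its subgradient condition. It rests on the Kurdyka–Łojasiewicz (KL) inequality $\|\nabla(\psi\circ F)\|\ge1$, where $\psi$ is a suitable increasing function [15]. This inequality can fail for smooth convex functions in the plane [5, 6].

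The third tool is geometric. Manselli and Pucci [16] and Daniilidis, David, Durand-Cartagena and Lemenant [10] bounded the length of steepest descent curves of quasiconvex functions in $\mathbb R^d$. There are versions for other norms [18], for relaxed self-contractedness [11], and for exact proximal gradient iterations [4]. These results impose a monotonicity property on the whole trajectory. Restarting such a bound after each perturbation gives no control when there are infinitely many perturbations.

Our main result, Theorem 3.1, needs no monotonicity of the trajectory. For every quasiconvex $F$ on $\mathbb R^d$, every minimizer $p$ and *every* finite sequence,

$$\sum_{n}\|x_n-x_{n-1}\|\le\Gamma(d,c)\Big(\|x_0-p\|+\sum_{n\notin J}\|x_n-x_{n-1}\|\Big),\tag{1.3}$$

where $J$ indexes the $c$-descent steps. A perturbation is charged for its length only, however much it raises $F$.

From (1.3) we construct a Lipschitz Lyapunov function $V$. If $F$ is finite and convex and $\theta>0$ is prescribed, we obtain

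$$1\le\|\nabla V\|\le\Gamma,\qquad\angle(\nabla V,\nabla F)\le\theta$$

almost everywhere off the set of minimizers, with $\Gamma$ depending only on $d$ and $\theta$. The KL inequality asks for the lower bound with $V=\psi\circ F$, that is, with angle zero. Allowing any positive angle removes the obstruction of [5] and also yields a universal upper bound. To our knowledge, (1.3) and the existence of such a Lipschitz $V$ are new.

Section 2 collects preliminaries. Section 3 proves (1.3), constructs $V$, and treats inexact, stochastic and inertial methods. All results are finite-dimensional, and (1.2) is treated only for gradients and bounded $C$. Section 4 gives examples showing the limits of the results.

## 2. Preliminaries

Let $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$. We write

$$\Omega=\operatorname{argmin}F,\qquad K(y)=\{z:F(z)\le F(y)\}.$$

The function $F$ is *quasiconvex* if every $K(y)$ is convex. For $c\in(0,1]$, a pair $(x,y)$ of distinct points is a *$c$-descent step* if

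$$\operatorname{dist}(x,K(y))\ge c\|x-y\|.$$

As usual, $P_C$, $N_C$, $\partial F$ and $\operatorname{prox}_{\lambda F}$ denote the metric projection, normal cone, subdifferential and proximity operator.

**Lemma 2.1.**

(1) *If $F$ is quasiconvex and $x\ne y$, then $(x,y)$ is a $c$-descent step if and only if some unit vector $u$ satisfies*
$$\langle u,x-z\rangle\ge c\|x-y\|,\qquad\forall\,z\in K(y).\tag{2.1}$$

(2) *If $F$ is convex, $g\in\partial F(x)$ and $F(y)<F(x)$, then $\operatorname{dist}(x,K(y))\ge(F(x)-F(y))/\|g\|$.*

(3) *If $F$ is proper, lower semicontinuous and convex, and $y=\operatorname{prox}_{\lambda F}x\ne x$, then $(x,y)$ is a $1$-descent step.*

*Proof.* For (1), take $u$ in the direction of $x-P_{\overline{K(y)}}x$. The converse is the Cauchy–Schwarz inequality. For (2), note that $\langle g,x-z\rangle\ge F(x)-F(y)$ on $K(y)$. For (3), use $x-y\in\lambda\partial F(y)$ and $u=(x-y)/\|x-y\|$. □

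**Lemma 2.2.** [17] *Let $W_n,D_n$ be nonnegative random variables adapted to a filtration $(\mathcal F_n)$, and let $a_n,b_n\ge0$ be summable. If $\mathbb E[W_{n+1}\mid\mathcal F_n]\le(1+a_n)W_n-D_n+b_n$, then almost surely $W_n$ converges and $\sum D_n<\infty$.*

**Lemma 2.3.** [7, Chapters III and IV] *Let $F$ be proper, lower semicontinuous and convex, let $x_0\in\overline{\operatorname{dom}F}$, and let $e\in L^1(0,T;\mathbb R^d)$. The problem $x'+\partial F(x)\ni e$, $x(0)=x_0$, has a unique weak solution. It depends continuously on $e\in L^1$ in the uniform norm. If $e$ is constant, then $x(t)=\lim_n J_{t/n}^nx_0$, where $J_\lambda x=\operatorname{prox}_{\lambda F}(x+\lambda e)$.*

## 3. Main results

### 3.1. The perturbed length inequality

For points $x_0,\dots,x_N\in\mathbb R^d$, put $\ell_n=\|x_n-x_{n-1}\|$. We start with an estimate for upper envelopes of affine functions on $U=[-1,1]^d$.

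**Lemma 3.1.** *For every $\varepsilon>0$ there is $M=M(d,\varepsilon)\ge1$ with the following property. Let $h$ be continuous and convex on $U$, let $D\ge0$, and let $a_j(u)=\langle u,x_j\rangle-\tau_j$, $0\le j\le N$, be affine functions with $a_j\le h+D$ on $U$. Put $h_j=\max\{h,a_j,\dots,a_N\}$ and $h_{N+1}=h$. Then*

$$\sum_{j=0}^N\max_U\,(h_j-h_{j+1})\le\varepsilon\sum_{j=1}^N\ell_j+MD.$$

*Proof.* An *$m$-box* is a set obtained from $U$ by fixing $d-m$ coordinates. For a box $P$, let $G(P)=\sum_j\max_P(h_j-h_{j+1})$. We prove by induction on $m$ that

$$G(P)\le\varepsilon\sum\ell_j+M_m(\varepsilon)D$$

for all $m$-boxes, with $M_m(\varepsilon)$ independent of the data. For $m=0$ the sum telescopes, and $M_0=1$ works.

Let $m\ge1$. Delete the indices $j$ for which $h_j=h_{j+1}$ on $P$. This leaves $G$ unchanged on $P$ and its sub-boxes, and does not increase $\sum\ell_j$. We may therefore assume that each $\delta_j=\max_P(h_j-h_{j+1})$ is positive. If $u_j\in P$ is a maximizer, then

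$$h_j(u_j)=a_j(u_j),\qquad\delta_j=a_j(u_j)-h_{j+1}(u_j).$$

In particular, $\delta_j\le(a_j-a_{j+1})(u_j)$ for $j<N$.

Let $q=\lceil4\sqrt d/\varepsilon\rceil$. Using $m(q-1)$ boxes of dimension $m-1$, called *cuts*, divide $P$ into closed cubes of diameter at most $\varepsilon/2$. Assign to each $j$ a cube containing $u_j$. Consider a maximal run $s,\dots,t$ of consecutive indices assigned to the same cube $Q$. For every $v\in Q$,

$$(a_j-a_{j+1})(v)\ge\delta_j-\tfrac\varepsilon2\ell_{j+1},\qquad s\le j<t.\tag{3.1}$$

If $t=N$, the choice $v=u_N$ gives

$$\sum_{j=s}^N\delta_j-\frac\varepsilon2\sum_{j=s}^{N-1}\ell_{j+1}\le a_s(v)-h(v)\le D.$$

If $t<N$, let $v=(1-\theta)u_t+\theta u_{t+1}$ be the last point of the segment from $u_t$ to $u_{t+1}$ that lies in $Q$. It also lies in another cube, hence in a cut $P'$. Put $b=a_t-a_{t+1}$. The concave function $a_t-h_{t+1}$ equals $\delta_t$ at $u_t$ and $b(u_{t+1})$ at $u_{t+1}$. Therefore

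$$\begin{aligned}(a_t-h_{t+1})(v)&\ge(1-\theta)\delta_t+\theta b(u_{t+1})\\&=(1-\theta)\delta_t+\theta b(u_t)+b(v)-b(u_t)\ \ge\ \delta_t-\tfrac\varepsilon2\ell_{t+1}.\end{aligned}$$

Adding (3.1), we obtain

$$\sum_{j=s}^t\big(\delta_j-\tfrac\varepsilon2\ell_{j+1}\big)\le h_s(v)-h_{t+1}(v)\le\sum_{j=s}^t\max_{P'}(h_j-h_{j+1}).$$

Summation over all runs yields

$$G(P)\le\frac\varepsilon2\sum\ell_j+D+\sum_{\text{cuts }P'}G(P').$$

Thus $M_m(\varepsilon)=1+dq\,M_{m-1}(\varepsilon/(2dq))$ works. □

The next lemma allows later points to violate (2.1) by a small multiple of the length travelled.

**Lemma 3.2.** *For $c\in(0,1]$ there are $\eta\in(0,1/8]$ and $\Theta\ge1$, depending only on $d$ and $c$, with the following property. Let $p,x_0,\dots,x_N\in\mathbb R^d$, $J\subset\{1,\dots,N\}$ and $\Lambda\ge1$. Put*

$$B=\sum_{n\notin J}\ell_n,\qquad\tau_j=\eta\sum_{n\le j}\ell_n+\Lambda\sum_{n\le j,\ n\notin J}\ell_n.$$

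*Suppose that for each $n\in J$ a unit vector $u_n$ satisfies*

$$\langle u_n,x_{n-1}-p\rangle\ge c\ell_n,\tag{3.2}$$

$$\langle u_n,x_{n-1}-x_j\rangle\ge c\ell_n-(\tau_j-\tau_{n-1}),\qquad n\le j\le N.\tag{3.3}$$

*Then $\sum_{n=1}^N\ell_n\le\Theta\Lambda(\|x_0-p\|+B)$.*

*Proof.* Let $M=M(d,c/4)$ and $\eta=c/(16M\sqrt d)$. Translate so that $p=0$. Take any $\rho>\Lambda(\|x_0\|+B)/\eta$ and put $R_j=\rho+\sum_{n\le j}\ell_n$. Then

$$\|x_j\|\le R_j,\qquad 0\le\tau_j\le\eta R_j,\qquad B\le\eta\rho.$$

We have $\ell_n\le R_{n-1}/c$, by (3.2) if $n\in J$ and by $\ell_n\le B$ otherwise. Hence $R_n\le(2/c)R_{n-1}$.

Let $t_0=0$, and let $t_i$ be the first index with $R_{t_i}\ge2R_{t_{i-1}}$, as long as one exists. This defines $t_0<\dots<t_I$, and

$$R_N\le2(4/c)^I\rho.\tag{3.4}$$

To bound $I$, consider the decreasing subsets of the unit ball

$$Z_i=\{0\}\cup\{x_j/R_j:t_i\le j\le N\}.$$

Fix $1\le i\le I$ and set

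$$H=R_{t_i},\qquad\sigma(u)=\max_{z\in Z_i}\langle u,z\rangle\ge0,\qquad\delta=\max_{t_{i-1}\le j\le t_i}\operatorname{dist}(x_j/R_j,Z_i).$$

We apply Lemma 3.1 to $h=H(\sigma-2\eta)$ and $a_j(u)=\langle u,x_j\rangle-\tau_j$, $t_{i-1}\le j\le t_i$. On $U$,

$$a_j\le R_j(\sigma+\sqrt d\,\delta)\le h+H(\sqrt d\,\delta+2\eta).$$

Let $n\in J$ with $t_{i-1}<n\le t_i$, and put $\beta=\langle u_n,x_{n-1}\rangle-c\ell_n$. By (3.2), $\beta\ge0$. For $j\ge t_i$, (3.3) gives $\langle u_n,x_j\rangle\le\beta+\eta R_j$. Multiplying by $H/R_j\le1$, we get $H\sigma(u_n)\le\beta+\eta H$. Consequently,

$$h(u_n)\le\beta-\eta H\le a_{n-1}(u_n)-c\ell_n.$$

By (3.3), also $a_j(u_n)\le a_{n-1}(u_n)-c\ell_n$ for $j\ge n$. So the term with index $n-1$ in Lemma 3.1 is at least $c\ell_n$. With $\mathcal L=H-R_{t_{i-1}}$, that lemma gives

$$c(\mathcal L-B)\le\tfrac c4\mathcal L+MH(\sqrt d\,\delta+2\eta).$$

Since $\mathcal L\ge H/2$ and $B\le H/8$, we find $c/4\le M\sqrt d\,\delta+c/8$. Thus $\delta\ge2\eta$.

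For each $i$ there is therefore a point $v_i\in Z_{i-1}$ with $\operatorname{dist}(v_i,Z_i)\ge2\eta$. The points $v_1,\dots,v_I$ lie in the unit ball and are $2\eta$-separated. Comparing volumes gives $I\le(1+1/\eta)^d$. By (3.4), we may take $\Theta=(2/\eta)(4/c)^{(1+1/\eta)^d}$. □

**Theorem 3.1.** *For every $d\ge1$ and $c\in(0,1]$ there is $\Gamma=\Gamma(d,c)\ge1$ with the following property. Let $F:\mathbb R^d\to\mathbb R\cup\{+\infty\}$ be quasiconvex, let $x_0,\dots,x_N\in\mathbb R^d$, and let $p$ satisfy $F(p)\le F(x_n)$ for $1\le n\le N$. Let $J$ be the set of $n$ for which $(x_{n-1},x_n)$ is a $c$-descent step. Then*

$$\sum_{n=1}^N\|x_n-x_{n-1}\|\le\Gamma\Big(\|x_0-p\|+\sum_{n\notin J}\|x_n-x_{n-1}\|\Big).$$

*Proof.* Take $\eta$ and $\Theta$ from Lemma 3.2. Partition the unit sphere into $m_0=m_0(d,\eta)$ sets of diameter at most $\eta$, called *colours*. For $n\in J$, choose a unit vector $u_n$ satisfying (2.1) for the step $(x_{n-1},x_n)$, and give this step the colour of $u_n$. The other steps have no colour. Write

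$$B(s,t)=\sum_{s<n\le t,\ n\notin J}\ell_n.$$

We prove by induction on $m$ that the inequality holds with constant $\Theta^m$ for all sequences using at most $m$ colours. The theorem then follows with $\Gamma=\Theta^{m_0}$. For $m=0$ the set $J$ is empty and there is nothing to prove. Assume the assertion for $m$, and put $\Lambda=\Theta^m$.

**Claim 1.** If $x_s,\dots,x_t$ uses at most $m$ colours, then $\operatorname{dist}(x_t,K(x_s))\le\Lambda B(s,t)$.

Let $r\in[s,t]$ be the last index with $F(x_r)\le F(x_s)$. Then $F(x_r)\le F(x_n)$ for $r\le n\le t$. The induction hypothesis, applied to $x_r,\dots,x_t$ with $x_r$ in the role of $p$, gives $\|x_t-x_r\|\le\Lambda B(r,t)$. Since $x_r\in K(x_s)$, the claim follows.

**Claim 2.** A sequence using at most $m+1$ colours satisfies (3.3).

Fix $n\in J$ and $j\ge n$. Let $n=n_0<\dots<n_r\le j$ be all the indices in $[n,j]$ having the colour of $n$, and put $n_{r+1}=j+1$. For $0\le i\le r$, the sequence $x_{n_i},\dots,x_{n_{i+1}-1}$ avoids this colour. By Claim 1 and (2.1),

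$$\langle u_{n_i},x_{n_i-1}-x_{n_{i+1}-1}\rangle\ge c\ell_{n_i}-\Lambda B(n_i,n_{i+1}-1).$$

Replacing $u_{n_i}$ by $u_n$ changes the left side by at most $\eta\sum_{l=n_i}^{n_{i+1}-1}\ell_l$. After this replacement the left sides telescope, and

$$\langle u_n,x_{n-1}-x_j\rangle\ge c\ell_n-\eta\sum_{l=n}^j\ell_l-\Lambda B(n-1,j).$$

This is (3.3).

Finally, (3.2) holds because $p\in K(x_n)$. Lemma 3.2 gives the assertion with constant $\Theta\Lambda=\Theta^{m+1}$. □

### 3.2. The Lyapunov function

**Theorem 3.2.** *Let $F$ be quasiconvex on $\mathbb R^d$ with $\Omega$ nonempty and closed. Let $c\in(0,1)$ and $\Gamma=\Gamma(d,c)$. There is a $\Gamma$-Lipschitz function $V:\mathbb R^d\to\mathbb R$ such that*

(1) $\operatorname{dist}(x,\Omega)\le V(x)\le\Gamma\operatorname{dist}(x,\Omega)$ *for all $x$;*

(2) $V(y)+\|x-y\|\le V(x)$ *for every $c$-descent step $(x,y)$.*

*If $F$ is finite and convex, then for almost every $x\notin\Omega$,*

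$$\langle\nabla V(x),v\rangle\ge\|v\|\quad\text{whenever}\quad\langle\nabla F(x),v\rangle>c\|\nabla F(x)\|\|v\|.\tag{3.5}$$

*At these points, $1\le\|\nabla V(x)\|\le\Gamma$ and $\angle(\nabla V(x),\nabla F(x))\le\arcsin c$.*

*Proof.* We use Willems' construction of available storage [20]. Define

$$V(x)=\sup\Big\{\sum_{n\in J}\ell_n-\Gamma\sum_{n\notin J}\ell_n\Big\},$$

where the supremum is over all finite sequences starting at $x$, and $J$ is as in Theorem 3.1. That theorem and the one-point sequence give $0\le V(x)\le\Gamma\operatorname{dist}(x,\Omega)$.

Placing $x$ in front of a sequence starting at $y$ shows that $V(x)\ge V(y)-\Gamma\|x-y\|$ for all $x,y$, and also proves (2). For $x\notin\Omega$, the pair $(x,P_\Omega x)$ is a $c$-descent step. This completes the proof of (1).

Now let $F$ be finite and convex. By Rademacher's theorem, $F$ and $V$ are both differentiable at almost every $x\notin\Omega$. For such $x$ and for $v$ as in (3.5), Lemma 2.1(2) shows that $(x,x-tv)$ is a $c$-descent step for small $t>0$. Hence (2) implies (3.5).

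Write $\nabla V(x)=\rho\nu+w$, where $\nu=\nabla F(x)/\|\nabla F(x)\|$ and $w\perp\nu$. The choice $v=\nu$ gives $\rho\ge1$. If $w\ne0$, letting $v$ tend to $c\nu-\sqrt{1-c^2}\,w/\|w\|$ gives $c\rho\ge\sqrt{1-c^2}\,\|w\|$. This is the angle bound. □

### 3.3. Descent methods with relative and additive errors

For $\varepsilon_n=0$ and $r_n=\|x_n-x_{n-1}\|$, the following hypotheses are the sufficient decrease and relative error conditions of [2].

**Theorem 3.3.** *Let $F$ be proper, lower semicontinuous and convex on $\mathbb R^d$, with $\Omega\neq\emptyset$. Let $a,b>0$ and $r_n,\varepsilon_n\ge0$. Suppose that*

(1) $\|x_n-x_{n-1}\|\le r_n$ *and* $F(x_n)+ar_n^2\le F(x_{n-1})+a\varepsilon_n^2$ *for $n\ge1$;*

(2) *for each $n\ge0$ there is $g_n\in\partial F(x_n)$ with $\|g_n\|\le b(r_n+\varepsilon_n)$.*

*Then, with $\Gamma'$ depending only on $d$ and $b/a$,*

$$\sum_{n=1}^Nr_n\le\Gamma'\Big(\operatorname{dist}(x_0,\Omega)+r_0+\sum_{n=0}^N\varepsilon_n\Big),\qquad\forall\,N\ge1.$$

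*If $\sum\varepsilon_n<\infty$, then $\{x_n\}$ has finite length and converges to a minimizer.*

*Proof.* Put $H(x,s)=F(x)+\frac a2s^2$, $Y_n=(x_n,r_n)$ and $\rho_n=r_n+r_{n-1}$. Then

$$\|Y_n-Y_{n-1}\|\le2\rho_n,\qquad H(Y_{n-1})-H(Y_n)\ge\tfrac a4\rho_n^2-a\varepsilon_n^2.$$

Call $n$ *regular* if $\rho_n>4(\varepsilon_n+\varepsilon_{n-1})$. For regular $n$, the decrease of $H$ is at least $a\rho_n^2/8$. Moreover, the subgradient $(g_{n-1},ar_{n-1})$ of $H$ at $Y_{n-1}$ has norm at most $(a+2b)\rho_n$. With $c=a/(16(a+2b))$, Lemma 2.1(2) yields

$$\operatorname{dist}(Y_{n-1},\{H\le H(Y_n)\})\ge2c\rho_n.$$

So $(Y_{n-1},Y_n)$ is a $c$-descent step, and its length is at least $2c\rho_n$.

The sum of $\rho_n$ over the other indices $n\le N$ is at most $8\sum_{n=0}^N\varepsilon_n$. Theorem 3.1 in $\mathbb R^{d+1}$ now gives

$$2c\sum_{n\le N\text{ regular}}\rho_n\le\Gamma(d+1,c)\Big(\operatorname{dist}(x_0,\Omega)+r_0+16\sum_{n=0}^N\varepsilon_n\Big),$$

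which proves the estimate. If $\sum\varepsilon_n<\infty$, then $x_n$ converges and $g_n\to0$. The limit lies in $\Omega$ because $\partial F$ has closed graph. □

**Remark 3.1.** Let $F=\varphi+\psi$ have a minimizer, where $\varphi$ is convex with $L$-Lipschitz gradient and $\psi$ is proper, lower semicontinuous and convex. Consider the inexact variable metric method

$$0\in M_n(x_n-x_{n-1})+\nabla\varphi(x_{n-1})+e_n+\partial\psi(x_n),$$

where $\beta_1I\preceq M_n\preceq\beta_2I$ and $\beta_1>L/2$. With $r_n=\|x_n-x_{n-1}\|$, the descent lemma gives

$$F(x_n)+(\beta_1-L/2)r_n^2\le F(x_{n-1})+\|e_n\|r_n.$$

Also, $\partial F(x_n)$ contains a vector of norm at most $(\beta_2+L)r_n+\|e_n\|$. Theorem 3.3 applies from index $1$, with $a=(\beta_1-L/2)/2$ and $\varepsilon_n=\|e_n\|/(2a)$. Thus the method converges under summable errors with no condition relating consecutive metrics.

Theorem 3.1 also extends the length bound of [10, 16] for convex gradient flows to flows with a forcing term.

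**Corollary 3.1.** *Let $F$ be as in Theorem 3.3. If $x_n=\operatorname{prox}_{\lambda_nF}(x_{n-1}+e_n)$ with arbitrary $\lambda_n>0$, then*

$$\sum_{n=1}^N\|x_n-x_{n-1}\|\le\Gamma(d,1)\Big(\operatorname{dist}(x_0,\Omega)+\sum_{n=1}^N\|e_n\|\Big).$$

*Every weak solution of $x'+\partial F(x)\ni e$, with $e\in L^1(0,T;\mathbb R^d)$, has length at most $\Gamma(d,1)\big(\operatorname{dist}(x(0),\Omega)+\|e\|_{L^1}\big)$.*

*Proof.* Insert $x_{n-1}+e_n$ between $x_{n-1}$ and $x_n$, and use Lemma 2.1(3) and Theorem 3.1. For the flow, first let $e$ be a step function, and take any partition of $[0,T]$ containing its jumps. Apply the discrete bound with $n$ equal implicit steps on each interval, and let $n\to\infty$ using Lemma 2.3. This bounds the length of every inscribed polygon. General $e$ follows by approximation in $L^1$. □

### 3.4. Stochastic gradient-related methods

Let $x_0\in\mathbb R^d$ be fixed and consider

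$$x_{n+1}=x_n-\lambda_n(v_n+\xi_{n+1}),\tag{3.6}$$

where $v_n,\xi_n$ are adapted to a filtration $(\mathcal F_n)$. For constants $0<a\le b$ and $\sigma\ge0$, assume that

$$\langle\nabla F(x_n),v_n\rangle\ge a\|\nabla F(x_n)\|^2,\qquad\|v_n\|\le b\|\nabla F(x_n)\|,\tag{3.7}$$

$$\mathbb E[\xi_{n+1}\mid\mathcal F_n]=0,\qquad\mathbb E[\|\xi_{n+1}\|^2\mid\mathcal F_n]\le\sigma^2(1+F(x_n)-\min F).\tag{3.8}$$

Condition (3.7) covers $v_n=M_n\nabla F(x_n)$ for any adapted symmetric matrices with spectra in $[a,b]$. For methods of this type, Bertsekas and Tsitsiklis [3] proved convergence of the values and gradients when $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$. The iterates require a stronger condition.

**Theorem 3.4.** *Let $F:\mathbb R^d\to\mathbb R$ be convex, with $L$-Lipschitz gradient and $\Omega\ne\emptyset$. Let $\lambda_n>0$ be deterministic and nonincreasing, with*

$$\sum\lambda_n=\infty,\qquad\sum\lambda_n^{3/2}<\infty.$$

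*Under (3.7) and (3.8), the sequence (3.6) converges almost surely to a minimizer of $F$.*

*Proof.* Assume $\min F=0$. Take $V$ from Theorem 3.2 with $c=a/(2b)$. Let $V_t(x)=\int V(x-tz)\phi(z)\,dz$, where $\phi$ is a smooth probability density supported in the unit ball. Then $V_t\ge0$, $|V_t-V_s|\le\Gamma|t-s|$, and $\nabla V_t$ has Lipschitz constant $O(1/t)$. All implied constants in this proof are deterministic.

Suppose that $\|\nabla F(x_n)\|>4bLt/a$ and $\|y-x_n\|\le t$. By (3.7),

$$\langle\nabla F(y),v_n\rangle\ge\frac{3a}{4b}\|\nabla F(x_n)\|\|v_n\|>c\|\nabla F(y)\|\|v_n\|.$$

Averaging (3.5) then gives $\langle\nabla V_t(x_n),v_n\rangle\ge\|v_n\|$. If instead $\|\nabla F(x_n)\|\le4bLt/a$, then $\|v_n\|=O(t)$. In both cases,

$$\langle\nabla V_t(x_n),v_n\rangle\ge\|v_n\|-O(t).$$

Put $t_n=\sqrt{\lambda_n}$ and $W_n=V_{t_n}(x_n)+F(x_n)$. Apply the descent lemma to $V_{t_n}+F$, and use (3.7), (3.8) and $\|\nabla F\|^2\le2LF$. This gives

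$$\mathbb E[W_{n+1}\mid\mathcal F_n]\le W_n-\lambda_n\|v_n\|+O(\lambda_n^{3/2})(1+W_n)+\Gamma(t_n-t_{n+1}).$$

By Lemma 2.2, almost surely $W_n$ is bounded and $\sum\lambda_n\|v_n\|<\infty$. The martingale $\sum\lambda_n\xi_{n+1}$ then has almost surely summable conditional variances, so it converges. Hence $x_n$ converges almost surely. Since $\|v_n\|\ge a\|\nabla F(x_n)\|$ and $\sum\lambda_n=\infty$, the gradient vanishes at the limit. □

Example 4.2 shows that the summability condition is necessary. For $\lambda_n=(n+1)^{-\beta}$ the admissible range is $2/3<\beta\le1$. The exponent $2/3$ also occurs in the sufficient conditions of Dereich and Kassing [12], who assume a Łojasiewicz inequality.

### 3.5. Extragradient viscosity algorithms with constant nonlinear inertia

Let $C\subset\mathbb R^d$ be nonempty, compact and convex. Let $\mathscr A=\nabla\varphi$, where $\varphi:\mathbb R^d\to\mathbb R$ is convex and $\mathscr A$ is $L$-Lipschitz. Let $S:\mathbb R^d\to\mathbb R^d$ be nonexpansive and let $f:\mathbb R^d\to\mathbb R^d$ be a $k$-contraction. In this subsection $\Omega=\operatorname{argmin}_C\varphi$, which is the solution set of (1.1). The two algorithms of [1], with constant inertia and the identity as fixed point mapping, read as follows.

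---

**Algorithm 1.**

**Initialization:** Choose $\gamma\ge0$, $\mu>0$, $\lambda_1>0$, $\{\alpha_n\}\subset(0,1)$ and $x_0,x_1\in\mathbb R^d$.

**Step 1:** Put $w_n=x_n+\gamma(Sx_n-Sx_{n-1})$ and $y_n=P_C(w_n-\lambda_n\mathscr Aw_n)$.

**Step 2:** With $C_n=\{x:\langle w_n-\lambda_n\mathscr Aw_n-y_n,x-y_n\rangle\le0\}$, take

$$z_n=P_{C_n}(w_n-\lambda_n\mathscr Ay_n)\qquad\text{or}\qquad z_n=y_n-\lambda_n(\mathscr Ay_n-\mathscr Aw_n).$$

**Step 3:** Put $x_{n+1}=\alpha_nfz_n+(1-\alpha_n)z_n$ and

$$\lambda_{n+1}=\min\Big\{\lambda_n,\frac{\mu\|w_n-y_n\|}{\|\mathscr Aw_n-\mathscr Ay_n\|}\Big\},$$

where $\lambda_{n+1}=\lambda_n$ if the denominator vanishes.

---

**Theorem 3.5.** *In the setting of this subsection, suppose that*

(1) $\alpha_n\to0$ *and* $\sum\alpha_n=\infty$*;*

(2) $\gamma+2\mu^2<1$ *and* $\gamma^2+k^2<1$*.*

*Then the sequence generated by Algorithm 1 converges to the unique point $p$ with $p=P_\Omega fp$.*

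*Proof.* Let $F=\varphi-\min_C\varphi$ on $C$ and $F=+\infty$ elsewhere. The step sizes decrease to some $\lambda\ge\min\{\lambda_1,\mu/L\}>0$. Put

$$u_n=w_n-z_n,\quad v_n=x_n-z_n,\quad b_n=w_n-y_n,\quad e_n=z_n-y_n,\quad q_n=x_{n+1}-z_n.$$

For either choice in Step 2, $u_n-\lambda_n\mathscr Ay_n$ is a nonnegative multiple of $w_n-\lambda_n\mathscr Aw_n-y_n\in N_C(y_n)$. Also $y_n=P_{C_n}(w_n-\lambda_n\mathscr Aw_n)$. Hence

$$u_n\in\lambda_n\partial F(y_n),\qquad\|e_n\|\le\lambda_n\|\mathscr Aw_n-\mathscr Ay_n\|\le\mu\frac{\lambda_n}{\lambda_{n+1}}\|b_n\|.\tag{3.9}$$

Fix $\bar\mu>\mu$ with $\gamma+2\bar\mu^2<1$. We consider only large $n$, so that $\|e_n\|\le\bar\mu\|b_n\|$.

**Claim 1.** There are $\kappa_1,\kappa_2,a>0$ such that

$$s_n=(\kappa_1\|v_n\|^2+\kappa_2\|b_n\|^2)^{1/2},\qquad E_n=2\lambda F(y_n)+s_n^2$$

satisfy $E_n\to0$ and

$$E_n+a(s_n^2+s_{n-1}^2)\le E_{n-1}+O(\alpha_{n-1}^2).\tag{3.10}$$

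We have $y_{n-1}-y_n=v_n+e_n-e_{n-1}-q_{n-1}$, $u_n-v_n=w_n-x_n$ and $u_n+e_n=b_n$. The subgradient inequality therefore gives

$$2\lambda_n(F(y_{n-1})-F(y_n))\ge\|v_n\|^2-\|w_n-x_n\|^2+\|b_n\|^2-\|e_n\|^2-2\langle u_n,e_{n-1}+q_{n-1}\rangle.$$

Here $\|w_n-x_n\|\le\gamma(\|v_{n-1}\|+\|q_{n-1}\|)$ and $\|u_n\|\le\|v_n\|+\|w_n-x_n\|$. The choice of $\bar\mu$ allows us to take $t$ with

$$\frac{(1+\gamma)\bar\mu^2}{1-\bar\mu^2}<t<1-\gamma.$$

Use $2\|v_j\|\|e_{n-1}\|\le t\|v_j\|^2+\|e_{n-1}\|^2/t$ for $j=n-1,n$. We obtain

$$\begin{aligned}2\lambda_n(F(y_{n-1})-F(y_n))\ge{}&(1-t)\|v_n\|^2-\gamma(\gamma+t)\|v_{n-1}\|^2\\&+(1-\bar\mu^2)\|b_n\|^2-\frac{(1+\gamma)\bar\mu^2}{t}\|b_{n-1}\|^2\\&-O\big(\|q_{n-1}\|(\|v_n\|+\|v_{n-1}\|+\|b_{n-1}\|+\|q_{n-1}\|)\big).\end{aligned}$$

Choose $\gamma(\gamma+t)<\kappa_1<1-t$ and $(1+\gamma)\bar\mu^2/t<\kappa_2<1-\bar\mu^2$. Multiply by $\lambda/\lambda_n\to1$ and apply Young's inequality to the last line. For some $a>0$,

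$$E_n+2a(s_n^2+s_{n-1}^2)\le E_{n-1}+O(\|q_{n-1}\|^2).$$

Since $C$ is bounded, $\|q_n\|=O(\alpha_n(1+s_n))$. As $\alpha_n\to0$, (3.10) follows.

By (3.9), $\|u_n\|=O(s_n)$ and $F(y_n)=O(s_n)$, so $E_n=O(s_n+s_n^2)$. Given $\varepsilon>0$, (3.10) thus provides $\delta>0$ such that, for large $n$, $E_n\ge\varepsilon$ implies $E_n\le E_{n-1}-\delta$. Hence $E_n$ eventually falls below $\varepsilon$ and stays there. This proves the claim.

In particular, $x_n-y_n$, $x_n-z_n$, $x_{n+1}-x_n$ and $\operatorname{dist}(x_n,\Omega)$ all tend to zero.

**Claim 2.** There are $R>0$ and $\delta_m\to0$ such that

$$\sum_{n=m}^N(\|x_{n+1}-x_n\|+\|u_n\|)\le R\sum_{n=m}^N\alpha_n+\delta_m,\qquad\forall\,N\ge m.\tag{3.11}$$

Apply Theorem 3.3 to the convex function $(y,s)\mapsto2\lambda F(y)+s^2$ and the points $(y_n,s_n)$, $n\ge m$. Take $r_n=\kappa(s_n+s_{n-1}+\alpha_{n-1})$ and $\varepsilon_n=\kappa'\alpha_{n-1}$, with $\kappa$ and then $\kappa'$ sufficiently large. Its first hypothesis follows from (3.10), with $a/(3\kappa^2)$ in place of $a$. The second holds for the subgradient $(2\lambda u_n/\lambda_n,2s_n)$. Both $r_m$ and the distance from $(y_m,s_m)$ to $\Omega\times\{0\}$ tend to zero. Since $\|x_{n+1}-x_n\|+\|u_n\|=O(s_n+\alpha_n)$, we get (3.11).

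**Claim 3.** For every cluster point $\bar x$ of $\{x_n\}$ there is a Lipschitz curve $\xi:\mathbb R\to\Omega$ with $\xi(0)=\bar x$ and

$$f\xi-\xi-(\xi-\gamma S\xi)'\in N_\Omega(\xi)\quad\text{almost everywhere}.\tag{3.12}$$

Let $T_n=\sum_{i<n}\alpha_i$, and define $n(t)$ by $T_{n(t)}\le t<T_{n(t)+1}$. Suppose $x_{n_j}\to\bar x$. By (3.11) and the Arzelà–Ascoli argument, a subsequence of the functions $t\mapsto x_{n(T_{n_j}+t)}$ converges locally uniformly to an $R$-Lipschitz curve $\xi:\mathbb R\to\Omega$ with $\xi(0)=\bar x$.

For $t<t'$, sum the identity

$$u_n=\alpha_n(fz_n-z_n)-(x_{n+1}-\gamma Sx_n)+(x_n-\gamma Sx_{n-1})$$

over $n(T_{n_j}+t)\le n<n(T_{n_j}+t')$. The sums tend to $\zeta(t')-\zeta(t)$, where

$$\zeta(t)=\int_0^t(f\xi-\xi)\,ds-\xi(t)+\gamma S\xi(t).$$

For $y\in\Omega$, (3.9) gives $\langle u_n,y_n-y\rangle\ge0$. Together with (3.11), this yields

$$\langle\zeta(t')-\zeta(t),\xi(t)-y\rangle\ge-R^2(t'-t)^2.$$

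Thus $\zeta'(t)\in N_\Omega(\xi(t))$ wherever the derivative exists, which proves (3.12).

**Claim 4.** Every such curve satisfies $\xi(0)=p$.

Put $\beta=(\xi-\gamma S\xi)'$ and $\rho=P_\Omega f\xi-\xi$. We use Fukushima's gap function [14],

$$g=\tfrac12\|f\xi-\xi\|^2-\tfrac12\operatorname{dist}(f\xi,\Omega)^2=\langle f\xi-\xi,\rho\rangle-\tfrac12\|\rho\|^2.$$

By (3.12) and the projection inequality, $\langle\beta,\rho\rangle\ge\langle f\xi-\xi,\rho\rangle\ge\|\rho\|^2$. Hence $g\ge\frac12\|\rho\|^2$ everywhere, while $\|\rho\|\le\|\beta\|$ and $g\le\frac12\|\beta\|^2$ almost everywhere.

The curve stays in $\Omega$, so $\xi'$ is orthogonal to $N_\Omega(\xi)$. Also, $\|\beta-\xi'\|\le\gamma\|\xi'\|$ implies

$$\langle\beta,\xi'\rangle\ge\sqrt{1-\gamma^2}\,\|\beta\|\|\xi'\|,\qquad\|\beta\|\le2\|\xi'\|.$$

With $\omega=\sqrt{1-\gamma^2}-k>0$, we conclude that almost everywhere

$$g'=-\langle\beta,\xi'\rangle+\langle\rho,(f\xi)'\rangle\le-\omega\|\beta\|\|\xi'\|\le-\omega g.$$

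Thus $g(0)\le e^{-\omega t}g(-t)$ for all $t>0$. Since $g$ is bounded, $g(0)=0$. Therefore $\rho(0)=0$, that is, $\xi(0)=p$.

The bounded sequence $\{x_n\}$ has $p$ as its only cluster point, so it converges to $p$. □

## 4. Examples

**Example 4.1 (the constant $\Gamma$).** Let $F(x)$ be the largest index of a nonzero coordinate of $x$, with $F(0)=0$. Its sublevel sets are subspaces. Starting from $(1,\dots,1)$, set the coordinates to zero one at a time, beginning with the last. These are $d$ unit $1$-descent steps, so $\Gamma(d,c)\ge\sqrt d$. Thus Theorem 3.1 has no dimension-free version.

For fixed $d$, our proof bounds $\log\Gamma$ by a polynomial in $1/c$. Exponential growth of $\Gamma$ cannot be avoided. In $\mathbb C=\mathbb R^2$, let $F=\arg$ on the closed first quadrant, with $F(0)=0$ and $F=+\infty$ elsewhere. For $c\le1/2$ and $h=\pi/(2N)$, take $x_n=ie^{nh/(2c)-inh}$. As $N\to\infty$,

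$$\frac{\operatorname{dist}(x_{n-1},K(x_n))}{|x_n-x_{n-1}|}\to\frac{2c}{\sqrt{1+4c^2}}>c,$$

and the ratio is independent of $n$. With $p=0$, we obtain $\Gamma(2,c)\ge e^{\pi/(4c)}-1$.

**Example 4.2 (necessity in Theorem 3.4).** Let $\lambda_n>0$ be any nonincreasing sequence with $\sum\lambda_n^{3/2}=\infty$. Take $F(s,t)=s^2/2$ and $x_0=0$. For $x_n=(s_n,t_n)$, put

$$v_n=\begin{pmatrix}1&-\operatorname{sgn}s_n\\-\operatorname{sgn}s_n&2\end{pmatrix}\nabla F(x_n)=(s_n,-|s_n|),\qquad\xi_n=(\zeta_n,0),$$

where the $\zeta_n$ are independent standard Gaussian variables. Then (3.7) and (3.8) hold, and $t_n=\sum_{j<n}\lambda_j|s_j|$.

The variable $s_n$ is centered Gaussian, and its variance satisfies $\sigma_{n+1}^2=(1-\lambda_n)^2\sigma_n^2+\lambda_n^2$. Induction gives $\sigma_n^2\ge\kappa\lambda_n$ for $n\ge1$, where $\kappa=\min\{\lambda_0,1/2\}$.

Suppose that the event $D=\{\sup_nt_n\le R\}$ has probability $q>0$. Choose $\delta>0$ with $\mathbb P(|\zeta_1|<\delta)\le q/2$. Then

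$$R\ge\sum_{n\ge1}\lambda_n\mathbb E[|s_n|\mathbf 1_D]\ge\frac{q\delta\sqrt\kappa}{2}\sum_{n\ge1}\lambda_n^{3/2}=\infty,$$

a contradiction. Hence $\|x_n\|\to\infty$ almost surely.

**Example 4.3 (the bound on $\gamma^2+k^2$).** Let $\gamma,k\in(0,1)$ satisfy $\gamma^2+k^2>1$. Then $\arcsin\gamma+\arcsin k>\pi/2$, so there are $\beta,\kappa\in\mathbb C$ with

$$|\beta|=\gamma,\qquad|\kappa|=k,\qquad\operatorname{Re}\frac{1-\kappa}{1-\beta}<0.$$

In Algorithm 1, let $C$ be the unit disc, $\varphi=0$, $Sx=\beta x/\gamma$, $fx=\kappa x$ and $x_0=x_1=1$. Then $p=0$ and $|x_n|\le1$. Let $\alpha_n\to0$ and $\sum\alpha_n=\infty$, with $\sup\alpha_n$ sufficiently small.

Put $\omega_n=\log(x_n/x_{n-1})$ and $\psi(\omega)=\log(1+\beta(1-e^{-\omega}))=\beta\omega+O(|\omega|^2)$. Then

$$\omega_{n+1}=\psi(\omega_n)-\theta_n+\log(1-\alpha_n(1-\kappa)),$$

where $\theta_n=(\log|w_n|)_+\le(\operatorname{Re}\psi(\omega_n))_+$. By induction, $\omega_n$ remains small and $|\omega_{n+1}|\le\frac{1+\gamma}2|\omega_n|+3\alpha_n$. So $\omega_n\to0$ and $\sum_{n\le N}|\omega_n|=O(\sum_{n\le N}\alpha_n)$.

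If $x_n\to0$, then $\theta_n=0$ eventually, and summation gives

$$(1-\beta)\sum_{n\le N}\omega_n=-(1-\kappa+o(1))\sum_{n\le N}\alpha_n.$$

This forces $\log|x_N|\to+\infty$, a contradiction. Thus the number $1$ in the condition $\gamma^2+k^2<1$ cannot be increased. We do not claim that the condition $\gamma+2\mu^2<1$ is optimal.
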